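# One New Unary Function Forces Definability: The Limits of Interpolation in Quantified Equilibrium Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

Gabbay, Pearce and Valverde showed that a sentence of quantified equilibrium logic has interpolants for all its consequences when its equilibrium models are first-order definable. We determine how far this hypothesis can be relaxed, according to the new symbols that a query may contain. We treat coherent sentences over arbitrary domains, and interpolants from which the query follows monotonically, given the closed world assumption where it applies. Once queries may use a single new unary function symbol, definability is necessary for every such sentence. Without new function symbols, closed world interpolation always holds. In the open world case one new binary predicate again makes definability necessary, while new unary predicates give a strict hierarchy, every level of which is occupied by a function-free normal program. As an application, coherent disjunctive programs with the same language that stay inseparable after one unary function symbol is added stay inseparable after any new symbols are added.

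## 1. Introduction

An interpolation theorem says that whatever a premise contributes to a conclusion can be stated in the vocabulary they share. For equilibrium logic, which underlies answer set programming, the basic theorems are due to Gabbay, Pearce and Valverde (2011), henceforth GPV. They observed that a query may contain symbols foreign to the program, and distinguished a closed world reading ($cw$) from an open world reading ($ow$) of such symbols. For each reading they proved first-order interpolation, assuming that the equilibrium models of the premise $\alpha$ form a definable class.

Definability is a severe assumption, since recursion as simple as transitive closure violates it. It cannot just be dropped: a query supplied with a fresh copy of each predicate of $\alpha$ can state the minimality condition itself. But one would expect it to be dispensable, at least for some premises, when queries have little vocabulary of their own. A single unary function looks especially harmless. Even in monadic second-order logic, sentences about such a function have only eventually periodic spectra (Gurevich & Shelah, 2003).

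We show that this expectation is wrong. *Every* coherent sentence with an undefinable class of equilibrium models has a consequence that uses no new symbol other than one unary function and has no interpolant. We also settle every other finite choice of new symbols. The table states when all consequences of a coherent sentence $\alpha$ have interpolants, in the sense of Definition 1 below.

| New symbols available to the query | $cw$ | $ow$ |
|---|---|---|
| constants and propositional atoms only | always | always |
| these and $k$ unary predicates | always | iff $k\le\kappa(\alpha)$ |
| some predicate of arity at least 2, no function symbol | always | iff definable |
| some function symbol | iff definable | iff definable |

The threshold $\kappa(\alpha)$ takes each of the values $0,1,2,\dots,\omega$ on function-free normal programs whose equilibrium models are not definable.

The last row rests on a theorem of classical model theory, proved in Section 3. On a countable structure, every true existential second-order sentence follows from a true one whose only second-order quantifier ranges over a unary function. Sections 4 and 5 establish the table, and Section 6 gives a small example. Section 7 applies the same tools to the inseparability of programs.

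## 2. Logical Preliminaries

Languages are finite. Equality and $\bot$ are logical symbols, and *function symbols* have positive arity. We write $\mathcal L(\varphi)$ for the language of $\varphi$. Domains are arbitrary non-empty sets, with no Herbrand or unique names assumption. "Countable" includes finite, and ESO abbreviates "existential second-order".

### 2.1 Equilibrium Logic

We use quantified here-and-there logic with static domains and decidable equality, and write $\models$ for its consequence relation. A structure is a triple $\langle U,H,T\rangle$. Here $U$ gives the domain, constants and functions, and $H\subseteq T$ are the sets of atoms true at the worlds $h\le t$. Satisfaction is that of intuitionistic Kripke models, with equality read as identity. In particular:

- evaluation at $t$ is classical;
- $\wedge,\vee,\forall,\exists$ obey the classical clauses at $h$ too;
- $\varphi\to\psi$ holds at $h$ iff it holds at $t$ and, at $h$, either $\varphi$ fails or $\psi$ holds;
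- $\neg\varphi$ holds at either world iff $\varphi$ fails at $t$.

A structure is *total* if $H=T$, and we identify total structures with classical ones. They are the models of the sentence $\tau_{\mathcal L}$ that conjoins $\forall\mathbf x(p(\mathbf x)\vee\neg p(\mathbf x))$ for all predicates $p$ of $\mathcal L$.

A total model $\langle U,T,T\rangle$ of $\alpha$ is an *equilibrium model* if no $\langle U,H,T\rangle$ with $H\subsetneq T$ satisfies $\alpha$. Let $EM(\alpha)$ be the class of equilibrium models of $\alpha$ in $\mathcal L(\alpha)$. The sentence is *coherent* if this class is non-empty. The class is *definable* if it consists of the models of one $\mathcal L(\alpha)$-sentence. Because $\tau_{\mathcal L(\alpha)}$ is available, it makes no difference whether that sentence is read classically.

A finite program is identified with the conjunction of the universal closures of its rules. Normal programs may include constraints.

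### 2.2 Queries and Interpolants

A symbol is *new* if it is not in $\mathcal L(\alpha)$. An *$ow$-expansion* of a total structure interprets new symbols arbitrarily, so new predicates may differ between $h$ and $t$. A *$cw$-expansion* is one in which the new predicates are empty.

For coherent $\alpha$ and $*\in\{cw,ow\}$, we write $\alpha\mathrel{|\!\sim}_*\beta$ if $\beta$ holds in all $*$-expansions of members of $EM(\alpha)$. This agrees with GPV's Definition 8, since the equilibrium models of $\alpha$ in a larger language are exactly the $cw$-expansions of those in $\mathcal L(\alpha)$. If $\beta$ has no new predicates the two relations coincide, and we omit the subscript.

**Definition 1** *Let $\gamma$ be a sentence in $\mathcal L(\alpha)\cap\mathcal L(\beta)$ with $\alpha\mathrel{|\!\sim}\gamma$. It is an $ow$-interpolant for $(\alpha,\beta)$ if $\gamma\models\beta$. It is a $cw$-interpolant if*
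$$\gamma\wedge\bigwedge_p\forall\mathbf x\,\neg p(\mathbf x)\models\beta,$$
*where $p$ ranges over the new predicates of $\beta$.*

These are the interpolants supplied by GPV's Propositions 10 and 9, respectively.

**Definition 2** *Let $\Sigma$ be a finite set of new symbols. A $\Sigma$-query is a sentence in $\mathcal L(\alpha)\cup\Sigma$. A coherent sentence $\alpha$ is $(*,\Sigma)$-interpolable if $(\alpha,\beta)$ has a $*$-interpolant for every $\Sigma$-query $\beta$ such that $\alpha\mathrel{|\!\sim}_*\beta$.*

These notions can be restated classically. Put $\mathcal L_0=\mathcal L(\alpha)\cap\mathcal L(\beta)$. There is an ESO sentence $\Phi^*_\beta$ in $\mathcal L_0$ that says "some $*$-expansion falsifies $\beta$". To obtain it, represent each new predicate $p$ by classical predicates $p^h\subseteq p^t$, both empty in the $cw$ case. Then transcribe the satisfaction clauses and quantify the new symbols existentially. Thus $\alpha\mathrel{|\!\sim}_*\beta$ iff no member of $EM(\alpha)$ satisfies $\Phi^*_\beta$.

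**Lemma 1** *For coherent $\alpha$, the pair $(\alpha,\beta)$ has a $*$-interpolant iff some first-order $\mathcal L(\alpha)$-sentence $\delta$ is true throughout $EM(\alpha)$ and classically entails $\neg\Phi^*_\beta$.*

*Proof.* An interpolant, read classically, is such a $\delta$. Conversely, $\delta$ entails the negation of the first-order part of $\Phi^*_\beta$. Craig's (1957) theorem gives a classical interpolant $\delta_0$ in $\mathcal L_0$. The sentence $\gamma=\delta_0\wedge\tau_{\mathcal L_0}$ holds throughout $EM(\alpha)$. In any model of $\gamma$ the $\mathcal L_0$-reduct is total and satisfies $\delta_0$, hence $\neg\Phi^*_\beta$. So the model satisfies $\beta$, provided in the $cw$ case that its new predicates are empty. $\square$

## 3. Expansions by One Unary Function

All structures in this section are classical, and $f$ is a fresh unary function symbol.

**Theorem 1** *Let $\mathcal M$ be a countable $\mathcal L$-structure and $\Phi$ an ESO sentence true in $\mathcal M$. There is a first-order sentence $\psi$ in $\mathcal L\cup\{f\}$ such that some expansion of $\mathcal M$ satisfies $\psi$, and every model of $\psi$, of any cardinality, satisfies $\Phi$.*

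Two unary functions can code arbitrary relations. Our plan is to extract a fragment of a second function from $\mathcal M$ itself. When this is impossible, $\mathcal M$ will be simple enough to describe outright.

Let $D$ be countably infinite. Call $R\subseteq D^k$ *plain* if there is a finite partition of $D$ such that $R$ is invariant under all permutations that map each cell to itself. It suffices to check transpositions within cells, since on a finite set any such permutation agrees with a product of them. A *matching* is a bijection between two disjoint infinite subsets of $D$.

### 3.1 Finding a Matching

**Lemma 2** *If $R\subseteq D^k$ is not plain, then a matching is definable in some expansion of $(D,R)$ by finitely many unary relations.*

*Proof.* We use induction on $k$. Relations of arity at most one are plain, so $k\ge2$. If fixing one argument of $R$, or identifying two arguments, gives a relation that is not plain, apply the induction hypothesis, naming a fixed element by a singleton. Assume therefore that all these relations are plain.

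Choose a finite partition $P$ that works for all identifications of two arguments. For $d\in D$ choose a finite partition $P_d$ that has $\{d\}$ as a cell and works for all ways of fixing an argument to $d$. For finite $C\subseteq D$, let $P_C$ be the common refinement of $P$ and the $P_d$ with $d\in C$. By the *value* of a tuple we mean its truth value in $R$. Then:

(A) A permutation preserving the cells of $P_C$ does not change the value of a tuple that has a repeated entry or an entry in $C$.

We construct disjoint finite sets $S_0,S_1,\dots$. At stage $i$ put $C=\bigcup_{j<i}S_j$. As $R$ is not plain, there are $a_i\ne b_i$ in one cell of $P_C$ and a tuple $\mathbf t_i$ whose value is changed by the transposition $(a_i\,b_i)$. Neither $a_i$ nor $b_i$ is in $C$. By (A), $\mathbf t_i$ has distinct entries and avoids $C$. Let $S_i$ consist of $a_i$, $b_i$ and the entries of $\mathbf t_i$. By construction:

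(B) If $i<j$, then $a_j$ and $b_j$ lie in the same cell of $P_{S_i}$.

Pass to a subsequence in which all $S_i$ have one size $n$. List $S_i$ as $s(1,i)=a_i$, $s(2,i)=b_i,\dots,s(n,i)$, and call $c$ the *column* and $i$ the *index* of $s(c,i)$. Now keep the first set, thin out the later ones by the pigeonhole principle, keep the next surviving set, and so on. After renumbering we also have:

(C) For each $i$ and $c$, the elements $s(c,j)$ with $j>i$ lie in one cell of $P_{S_i}$.

Consider a $k$-tuple of distinct elements of $\bigcup_iS_i$. Let $\mathbf c$ be its sequence of columns, $i$ its least index, and $J$ the set of positions where that index occurs. By (C), two tuples with the same $\mathbf c,i,J$ differ by a permutation preserving the cells of $P_{S_i}$. By (A) they have the same value. By (B), the value also stays the same if the column at a position outside $J$ is switched between 1 and 2.

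There are finitely many pairs $(\mathbf c,J)$, so one last thinning makes the value independent of $i$. Denote it by $v(\mathbf c,J)$. It is defined whenever $J\ne\varnothing$ and the columns $c_p$, $p\in J$, are distinct.

We claim that $v(\mathbf c,J)$ depends on $J$ for some $\mathbf c$. Suppose not. Given any position $p$, we may take $J=\{q\}$ with $q\ne p$. So switching $c_p$ between 1 and 2 never alters the value. But such switches turn the columns of $\mathbf t_0$ into those of its image under $(a_0\,b_0)$, and these two tuples have different values. This proves the claim.

Fix such a $\mathbf c$. For $1\le p\le k$ let
$$X_p=\{s(c_p,i): i\equiv p \pmod{k+1}\}.$$

Case (i): the values $v(\mathbf c,\{p\})$ are not all equal. Let $J^+$ and $J^-$ be the sets of positions where they are true and false, respectively. A tuple in $\prod_pX_p$ belongs to $R$ iff its least index occurs at a position in $J^+$. Choose $p\in J^+$ and $q\in J^-$, and define on $X_p\times X_q$
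$$Q(x_p,x_q)\iff(\forall x_l\in X_l)_{l\in J^+\setminus\{p\}}\;(\exists x_l\in X_l)_{l\in J^-\setminus\{q\}}\;R(\mathbf x).$$
If $x_p$ has smaller index than $x_q$, then $Q$ holds: give the existential variables large indices. Otherwise $Q$ fails: give the universal variables large indices. So $Q$ compares indices. Since the indices of $X_p$ and $X_q$ alternate, the formula
$$Q(x,y)\wedge\forall x'\in X_p\;\forall y'\in X_q\,\bigl(Q(x',y)\wedge Q(x,y')\to Q(x',y')\bigr)$$
says that $y$ is the first element of $X_q$ after $x$. This is a matching.

Case (ii): the values $v(\mathbf c,\{p\})$ are all equal. Complementing $R$ if necessary, assume they are false. Choose a minimal $J$ with $v(\mathbf c,J)$ true, so that $|J|\ge2$. For $p\in J$ redefine $X_p=\{s(c_p,i):i\equiv0\pmod{k+1}\}$. The sets $X_p$ remain disjoint.

In a tuple from $\prod_pX_p$, the positions with least index form either a singleton or a subset of $J$. So the tuple is in $R$ iff they form $J$. Projecting $R\cap\prod_pX_p$ to two positions $p,q\in J$ now gives the matching $s(c_p,i)\mapsto s(c_q,i)$ from $X_p$ to $X_q$. $\square$

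### 3.2 Coding Relations

The function $f$ has two tasks. It must supply the unary relations of Lemma 2, and it must combine with the matching to code pairs.

**Lemma 3** *Suppose that $\mathcal M$ has domain $D$ and defines a relation that is not plain. For every relation $R$ on $D$ there is $f\colon D\to D$ such that $R$ is definable with parameters in $(\mathcal M,f)$.*

*Proof.* We may assume that $R\subseteq D^n$ is non-empty and $n\ge1$. By Lemma 2, a matching $g\colon A\to B$ is definable in an expansion of $\mathcal M$ by unary relations $U_1,\dots,U_r$. Choose disjoint infinite sets $A_0,\dots,A_{2n}\subseteq A$. Give each $d\in D$ a colour $\mathrm{col}(d)\in\{1,\dots,m\}$ that records which of $U_1,\dots,U_r,A_1,\dots,A_{2n}$ contain it.

Let $Z\subseteq A_0$ be infinite and of a single colour, and put $Y=D\setminus Z$. Then $Y$ contains $A_l$ and $g(A_l)$ for all $l\ge1$. List $Z$ without repetition as
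$$z_j(y)\qquad(y\in Y,\ 1\le j\le\mathrm{col}(y)),$$
and put $z_0(y)=y$. Each element of $D$ is then uniquely of the form $z_j(y)$.

Pick distinct parameters $y_0,\dots,y_m\in Y$. By enumerating $R$ over $Y$, possibly with repetitions, we obtain functions $h_1,\dots,h_{2n}\colon Y\to Y$ such that
$$R(\mathbf x)\iff\exists u\in Y\ \bigwedge_{p=1}^n\ \bigvee_{j=0}^m\bigl(h_{n+p}(u)=y_j\wedge x_p=z_j(h_p(u))\bigr).\tag{1}$$
Choose bijections $\sigma_l\colon A_l\to Y$ for $1\le l\le2n$, and set
$$f(z_j(y))=z_{j-1}(y)\quad(j\ge1),\qquad f(x)=\sigma_l(x),\quad f(g(x))=h_l(\sigma_l(x))\quad(x\in A_l).$$
Let $f$ fix all remaining elements.

We check that everything in (1) is definable in $(\mathcal M,f)$. Since $f(Y)\subseteq Y$, an element of $Z$ has at most one preimage. An element $y\in Y$ has at least two, namely $z_1(y)$ and $\sigma_1^{-1}(y)$. Hence $Y$ is definable.

For $y\in Y$, we have $z=z_j(y)$ iff $f^j(z)=y$ and $f^i(z)\notin Y$ for all $i<j$. So each partial function $z_j$ is definable. The colour of $y\in Y$ is the greatest $j$ for which $z_j(y)$ exists, and $Z$ has one fixed colour. It follows that the $U_i$, the sets $A_1,\dots,A_{2n}$ and the matching $g$ are definable. Finally, $h_l(u)=w$ iff some $x\in A_l$ has $f(x)=u$ and $f(g(x))=w$. $\square$

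### 3.3 Proof of Theorem 1

Write $\Phi$ as $\exists R_1\dots\exists R_n\,\varphi$, with $\varphi$ first-order and the $R_i$ relation variables of positive arity. If $\mathcal M$ is finite, let $\psi$ describe it up to isomorphism. Suppose it is infinite. By its *basic relations* we mean its predicates and the graphs of its functions and constants.

Case (i): some basic relation is not plain. Choose witnesses for the $R_i$ in $\mathcal M$, and apply Lemma 3 to the Cartesian product of those that are non-empty. We obtain one function $f$ and formulas $\rho_i(\mathbf x,\mathbf z)$ that define all the witnesses for a suitable value of $\mathbf z$. Substitute $\rho_i$ for $R_i$ in $\varphi$ and quantify $\mathbf z$ existentially. The resulting sentence $\psi$ holds in $(\mathcal M,f)$ and entails $\Phi$.

Case (ii): all basic relations are plain. Call two elements *twins* if they are equal or their transposition is an automorphism. This is an equivalence relation, defined by one formula in all $\mathcal L$-structures. In $\mathcal M$ it has finitely many classes $D_1,\dots,D_r$, of which $D_1,\dots,D_s$, say, are the infinite ones. Each basic relation is defined by a Boolean combination of conditions $x_i=x_j$ and $x_i\in D_l$.

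Let $\psi$ say, by quantifying over representatives, that the twin classes can be listed as $D_1,\dots,D_r$ so that:

- the basic relations obey those same definitions;
- $D_{s+1},\dots,D_r$ have the same sizes as in $\mathcal M$;
- $f$ injects $D_l$ into $D_{l+1}$ for $l<s$, and injects $D_s$ into a proper subset of $D_1$.

Since $\mathcal M$ is countable, it has an expansion satisfying $\psi$. In any model of $\psi$ the classes $D_1,\dots,D_s$ are infinite and equinumerous. So the $\mathcal L$-reduct of such a model is determined up to isomorphism by its cardinality. Now $\psi\wedge\varphi$ has an infinite model, and by the Löwenheim–Skolem theorems it has one of every infinite cardinality. Therefore every model of $\psi$ satisfies $\Phi$. $\square$

## 4. When Definability Is Necessary

**Theorem 2** *Let $\alpha$ be coherent. Suppose that $\Sigma$ contains a function symbol, or that $*=ow$ and $\Sigma$ contains a predicate of arity at least two. Then $\alpha$ is $(*,\Sigma)$-interpolable if and only if $EM(\alpha)$ is definable.*

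*Proof.* Sufficiency is GPV's result. It also follows by taking a definition of $EM(\alpha)$ as $\delta$ in Lemma 1.

Suppose that $EM(\alpha)$ is not definable. A total structure lies outside $EM(\alpha)$ iff it falsifies $\alpha$ or some smaller $H$ gives a model of $\alpha$. This is expressed by an ESO sentence $\Phi=\exists\mathbf R\,\varphi$. Let $\Gamma$ be the set of first-order $\mathcal L(\alpha)$-sentences true throughout $EM(\alpha)$. If $\Gamma\cup\{\varphi\}$ were classically inconsistent, compactness would give a sentence of $\Gamma$ defining $EM(\alpha)$. Hence some countable $\mathcal M$ satisfies both $\Gamma$ and $\Phi$.

Apply Theorem 1 to $\mathcal M$ and $\Phi$, and put $\beta=\neg\psi$. Since $\psi$ entails $\Phi$, no expansion of an equilibrium model satisfies $\psi$. So $\alpha\mathrel{|\!\sim}\beta$. But $\mathcal M$ satisfies $\Phi^*_\beta$ together with every $\delta\in\Gamma$. By Lemma 1 there is no interpolant.

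It remains to write $\beta$ with the symbols of $\Sigma$. Given a function symbol $g$, replace $f(x)$ by $g(x,\dots,x)$. Given a predicate $p$ of arity at least two, let $\psi'$ say that $p(x,y,\dots,y)$ is the graph of a function satisfying $\psi$, and use $\neg\psi'$. An $ow$-expansion falsifies $\neg\psi'$ exactly when $\psi'$ holds classically at $t$. So $\Phi^{ow}_{\neg\psi'}$ is again equivalent to $\exists f\,\psi$. $\square$

In the open world, the remaining sets $\Sigma$ consist of constants, propositional atoms and some number $k$ of unary predicates. Call these *$k$-monadic*. A new unary predicate has three possible values at each element. So an $ow$-expansion by $k$ of them amounts to a colouring of the domain with $3^k$ colours. The next lemma shows that a query can exploit all of these.

**Lemma 4** *Let $\Sigma$ be $k$-monadic. Up to equivalence, the sentences $\Phi^{ow}_\beta$ for $\Sigma$-queries $\beta$ are exactly the statements "some colouring with $3^k$ colours satisfies $\theta$", where $\theta$ is a classical first-order sentence about coloured $\mathcal L(\alpha)$-structures.*

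*Proof.* To put $\Phi^{ow}_\beta$ in this form, treat new constants as first-order variables and take a disjunction over the values of new propositional atoms.

Conversely, write $\theta$ in negation normal form, describing colours by the predicates $p_i^h\subseteq p_i^t$. Let $\varepsilon=\tau_{\{p_1,\dots,p_k\}}$. This sentence always holds at $t$, and fails at $h$ exactly in the non-total expansions. Form $\theta^\circ$ by the replacements
$$p_i^h(u)\mapsto p_i(u),\quad\neg p_i^h(u)\mapsto(p_i(u)\to\varepsilon),\quad p_i^t(u)\mapsto\neg\neg p_i(u),\quad\neg p_i^t(u)\mapsto\neg p_i(u).$$
By induction, in a non-total expansion $\theta^\circ$ holds at $h$ iff the colouring satisfies $\theta$. Form $\theta^\bullet$ from $\theta$ by replacing both $p_i^h$ and $p_i^t$ with $p_i$, and put
$$\beta=\neg\theta^\bullet\wedge(\theta^\circ\to\varepsilon).$$
The first conjunct can be falsified iff the colouring of some total expansion satisfies $\theta$. The second can be falsified iff that of some non-total expansion does. $\square$

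**Proposition 1** *Let $\alpha$ be coherent.*

*(a) If $\Sigma$ contains no function symbol, then $\alpha$ is $(cw,\Sigma)$-interpolable.*

*(b) There is $\kappa(\alpha)\in\{0,1,\dots,\omega\}$ such that, for $k$-monadic $\Sigma$, the sentence $\alpha$ is $(ow,\Sigma)$-interpolable iff $k\le\kappa(\alpha)$.*

*Proof.* In (a), $\Phi^{cw}_\beta$ is equivalent to a first-order sentence: in $\neg\beta$, replace atoms with new predicates by $\bot$ and quantify the new constants existentially. Its negation serves as $\delta$ in Lemma 1.

For (b), Lemmas 1 and 4 show that interpolability depends only on $k$, and it clearly passes from $k+1$ to $k$. It holds for $k=0$, because $\Phi^{ow}_\beta$ is then equivalent to a first-order sentence. $\square$

## 5. A Hierarchy of Interpolable Programs

We now show that $\kappa$ takes every value. The construction uses a bit of information that fewer than $m$ colours cannot record: the orientation of an $m$-element set.

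### 5.1 Bands

An *orientation* of an $m$-element set is a class of its enumerations modulo even permutations. There are two orientations if $m\ge2$, and one if $m=1$. Let $e$ be a predicate of arity $2m$.

**Definition 3** *An $m$-band is an $\{e\}$-structure obtained from a partition of its domain into $m$-element blocks, an injective but not surjective map $B\mapsto B^+$ on blocks, and bijections $\lambda_B$ from the orientations of $B$ to those of $B^+$. The atom $e(\mathbf x,\mathbf y)$ holds iff $\mathbf x$ enumerates a block $B$, $\mathbf y$ enumerates $B^+$, and $\lambda_B$ sends the orientation of $\mathbf x$ to that of $\mathbf y$.*

The blocks and both maps can be read off from $e$. So the $m$-bands are the models of a classical first-order sentence $\chi_m$. Every band has a component that is a *ray* $B_0,B_1,\dots$, where $B_{i+1}=B_i^+$ and $B_0$ has no predecessor.

Let $\mathbf x'$ be $\mathbf x$ with its first two entries exchanged, or $\mathbf x$ itself if $m=1$. A band is *twisted* if a non-empty $e$-path leads from some $\mathbf x$ to $\mathbf x'$. For $m\ge2$ this means that some cycle of blocks reverses orientation, as in a Möbius strip. For $m=1$ it just means that there is a cycle.

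We use Hanf's theorem in the following form (Hanf, 1965; Ebbinghaus & Flum, 1999). Take two relational structures, finite or infinite, whose Gaifman graphs have bounded degree. If some bijection between them preserves the isomorphism types of pointed neighbourhoods of radius $3^q$, then they agree on all sentences of quantifier rank at most $q$.

**Lemma 5** *Let $c\ge1$, and suppose that $m=1$ or $c<m$. A first-order sentence true in some $c$-coloured $m$-band is true in some twisted $c$-coloured $m$-band.*

*Proof.* Let the sentence have quantifier rank $q$ and hold in the coloured band $\mathcal M$. Put $r=3^q$. Take a ray $B_0,B_1,\dots$ of $\mathcal M$, and let $w_i$ be the multiset of colours in $B_i$. By the pigeonhole principle there are $i>r$ and $j>i+2r+1$ such that $w_{i+d}=w_{j+d}$ whenever $|d|\le r$.

Form $\mathcal N$ by resetting $B_i^+=B_{j+1}$ and $B_j^+=B_{i+1}$. The blocks $B_{i+1},\dots,B_j$ now form a cycle. Choose $\lambda_{B_i}$ arbitrarily, and choose $\lambda_{B_j}$ so that $\mathcal N$ is twisted.

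We show that the identity preserves neighbourhood types of radius $r$. Nothing has changed outside the ray, so consider an element of a block $B$ of the ray. In both structures its neighbourhood is a path of blocks through $B$, because the cycle has at least $2r+2$ blocks. By the choice of $i$ and $j$, corresponding blocks of the two paths have equal multisets of colours.

Start with the identity on $B$ and work outwards, choosing a colour-preserving bijection between each pair of corresponding blocks. If $m=1$ this is already an isomorphism. If $c<m$, every block contains two elements of the same colour, and transposing them reverses its orientation. So at each step the bijection can be chosen to respect the link to the block treated before. The neighbourhoods are therefore isomorphic, and Hanf's theorem applies. $\square$

### 5.2 The Programs

Write $\chi_m$ using $\neg,\wedge,\exists$. For each subformula $\varphi$ take a predicate $a_\varphi$ whose arguments, suppressed below, are the free variables of $\varphi$. The program $\Pi_m$ has two groups of rules. The first guesses a band:
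$$e(\mathbf x,\mathbf y)\leftarrow not\ \bar e(\mathbf x,\mathbf y)\qquad\bar e(\mathbf x,\mathbf y)\leftarrow not\ e(\mathbf x,\mathbf y)\qquad\leftarrow not\ a_{\chi_m}$$
$$a_\varphi\leftarrow\varphi\ \ (\varphi\text{ atomic})\qquad a_{\neg\varphi}\leftarrow not\ a_\varphi\qquad a_{\varphi\wedge\psi}\leftarrow a_\varphi,a_\psi\qquad a_{\exists x\varphi}\leftarrow a_\varphi.$$
The second searches for a twist, and hides the search from queries by making its predicate true everywhere:
$$path(\mathbf x,\mathbf y)\leftarrow e(\mathbf x,\mathbf y)\qquad path(\mathbf x,\mathbf z)\leftarrow path(\mathbf x,\mathbf y),e(\mathbf y,\mathbf z)$$
$$path(\mathbf y,\mathbf z)\leftarrow path(\mathbf x,\mathbf x')\qquad\leftarrow not\ path(\mathbf y,\mathbf z).$$
Let $\Pi_m'$ be $\Pi_m$ together with the fact $path(\mathbf y,\mathbf z)$.

A total model $\langle U,T,T\rangle$ of a normal program is in equilibrium iff $T$ is the least set closed under those rule instances whose negative literals are true in $T$. Hence $EM(\Pi'_m)$ consists of all $m$-bands, expanded so that $\bar e$ is the complement of $e$, each $a_\varphi$ agrees with $\varphi$, and $path$ is the full relation. This class is definable.

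Without the added fact, the rules derive the full relation $path$ if the band is twisted. Otherwise they derive only the transitive closure of $e$, and the last constraint fails. So $EM(\Pi_m)$ consists of the twisted members of $EM(\Pi'_m)$. Both programs are coherent.

**Lemma 6** *Let $\Sigma$ be $k$-monadic. Then $\Pi_m$ and $\Pi'_m$ $ow$-entail the same $\Sigma$-queries iff $m=1$ or $3^k<m$.*

*Proof.* In all these equilibrium models, the other predicates are defined from $e$ by the same first-order formulas. So if $m=1$ or $3^k<m$, Lemmas 4 and 5 show that a query falsifiable over $EM(\Pi'_m)$ is falsifiable over $EM(\Pi_m)$. The converse holds because $EM(\Pi_m)\subseteq EM(\Pi'_m)$.

Suppose that $2\le m\le3^k$. Let $\theta$ say that every block contains each of the colours $1,\dots,m$, and that $e$ links the enumeration of $B$ in colour order to that of $B^+$. Under such a colouring, every $e$-step preserves whether an enumeration is an even permutation of the colour order. So no twisted band has such a colouring, whereas a single ray has one. Lemma 4 turns $\theta$ into a query entailed by $\Pi_m$ but not by $\Pi'_m$. $\square$

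**Theorem 3** *For every $k\in\{0,1,\dots,\omega\}$ there is a coherent function-free normal program $\Pi$ such that $\kappa(\Pi)=k$ and $EM(\Pi)$ is not definable.*

*Proof.* By Lemma 6 with no new symbols, every first-order sentence true throughout $EM(\Pi_m)$ is true throughout $EM(\Pi'_m)$. The latter class is strictly larger, so $EM(\Pi_m)$ is not definable. It also follows that a definition of $EM(\Pi'_m)$ is the strongest possible $\delta$ in Lemma 1. Therefore
$$(\Pi_m,\beta)\text{ has a }*\text{-interpolant}\iff\Pi'_m\mathrel{|\!\sim}_*\beta.\tag{2}$$
Lemma 6 now gives $\kappa(\Pi_{3^k+1})=k$ for finite $k$, and $\kappa(\Pi_1)=\omega$. $\square$

## 6. An Illustration: Doubling

The query in Theorem 2 is found by compactness, but in concrete cases it can be very simple. Consider this variant $\Pi$ of $\Pi_1$:
$$\leftarrow s(x)=s(y),\ not\ x=y\qquad\leftarrow s(x)=0\qquad\leftarrow not\ path(y,z)$$
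$$path(x,s(x))\qquad path(x,s(y))\leftarrow path(x,y)\qquad path(y,z)\leftarrow path(x,x).$$
Its equilibrium models are the structures in which $path$ is full and $s$ is injective, omits $0$ and has a finite cycle.

Let $\psi$ say that $f$ is injective, that $f(s(x))=s(s(f(x)))$ for all $x$, and that for every $x$ exactly one of $x$ and $s(x)$ lies in the range of $f$. This holds in $(\mathbb N,s)$ with $f(x)=2x$.

No model of $\psi$ has a finite $s$-cycle. A shortest one would have even length $2n$ and would contain some $f(y)$. Then $f(s^n(y))=f(y)$, so $s^n(y)=y$, giving a shorter cycle. Hence $\Pi\mathrel{|\!\sim}\neg\psi$.

The shared language is $\{s\}$. By Lemma 5 with $m=1$, applied to the graph of $s$, any $\gamma$ in this language with $\Pi\mathrel{|\!\sim}\gamma$ holds in $(\mathbb N,s)$. So $\gamma\not\models\neg\psi$. Moreover $\gamma$ has no predicates to minimise, so all its models are in equilibrium and $\gamma\mathrel{|\!\sim}\neg\psi$ fails too. This pair therefore lacks even an interpolant of GPV's weaker $(\mathrel{|\!\sim},\mathrel{|\!\sim})$ kind.

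## 7. An Application to Inseparability

Two coherent sentences with the same language $V$ are *$\mathcal L$-inseparable*, under $cw$ or $ow$, if they entail the same sentences of $\mathcal L$. In the propositional case, GPV's Proposition 14 shows that this is preserved when symbols outside $V$ are added to $\mathcal L$.

The first-order analogue fails at every finite level. By Lemma 6, for $m=3^k+1$ the programs $\Pi_m$ and $\Pi_m'$ remain $ow$-inseparable when $k$ unary predicates are added to $V$, but not when $k+1$ are. The programs $\Pi_1$ and $\Pi'_1$ remain so for every $k$, yet by Theorem 2 and (2) one unary function separates them.

We show that for universal sentences, which include all disjunctive programs, there is no further level.

**Lemma 7** *Let $\alpha$ be universal. An ESO sentence true in some member of $EM(\alpha)$ is true in some countable member.*

*Proof.* Write $\alpha=\forall\mathbf x\,\varphi$ with $\varphi$ quantifier-free. Let $\mathcal M=\langle U,T,T\rangle$ be an equilibrium model, and let $\mathcal M^+$ expand it by witnesses for the ESO sentence.

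Fix $a\in T$. No $H\subseteq T\setminus\{a\}$ makes all instances of $\varphi$ true in $\langle U,H,T\rangle$, and each instance depends on finitely many atoms. By propositional compactness there is a finite set $F_a$ of elements such that no such $H$ satisfies all instances over $F_a$.

By taking the union of an elementary chain, find a countable elementary substructure of $\mathcal M^+$ that includes $F_a$ for each of its true atoms $a\in T$. Its reduct $\langle U_0,T_0,T_0\rangle$ satisfies $\alpha$ and the ESO sentence. Suppose that $\langle U_0,H,T_0\rangle\models\alpha$ and $a\in T_0\setminus H$. Then $\langle U,H,T\rangle$ satisfies all instances over $F_a$, since they mention only atoms of the substructure. This contradicts the choice of $F_a$. $\square$

**Theorem 4** *Let $\alpha_1,\alpha_2$ be coherent universal sentences with the same language $V$. Let $\mathcal L\subseteq V$, and let $f\notin V$ be a unary function symbol. If $\alpha_1$ and $\alpha_2$ are $(\mathcal L\cup\{f\})$-inseparable, then they are $\mathcal L'$-inseparable, under both $cw$ and $ow$, for every $\mathcal L'$ with $\mathcal L'\cap V\subseteq\mathcal L$.*

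*Proof.* Suppose that $\alpha_1$ does not $*$-entail the $\mathcal L'$-sentence $\beta$. Then $\Phi^*_\beta$ is an ESO sentence in $\mathcal L$, and by Lemma 7 it holds in a countable $\mathcal M\in EM(\alpha_1)$. Apply Theorem 1 to the $\mathcal L$-reduct of $\mathcal M$, obtaining $\psi$ in $\mathcal L\cup\{f\}$.

Since $\alpha_1$ does not entail $\neg\psi$, neither does $\alpha_2$. Some member of $EM(\alpha_2)$ thus has an expansion satisfying $\psi$, and so satisfies $\Phi^*_\beta$. Hence $\alpha_2$ does not $*$-entail $\beta$. The other direction is symmetric. $\square$

## 8. Literature and Related Work

The two entailment relations, the sufficiency of definability and the propositional result on inseparability are GPV's. The last of these adapts robustness under signature extensions from description logic (Lutz & Wolter, 2010). Other non-monotonic interpolation theorems appear in Amir (2002) and in Gabbay and Schlechta (2010). The survey by Jung, Koopmann and Knorr (2025) notes that first-order interpolants may fail to exist for lack of definability, and states the positive result for safe programs. Heuer and Wernhard (2024) and Wernhard (2026) construct interpolants for the monotonic logic of here-and-there. We know of no earlier classification by the new symbols of the query.

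The second-order description of equilibrium used in Theorem 2 is that of Ferraris, Lee and Lifschitz (2007). Zhou and Zhang (2017) address the complementary question of when definability holds. For normal programs on arbitrary structures they identify it with boundedness.

The closest precedent for Section 3 is the work of Braunfeld and Laskowski (2022), which builds on Baldwin and Shelah (1985). They find canonical configurations in theories that are not purely monadic, and overlay these with a second relation to code graphs. The idea of crossing a matching with the fibres of a function is a version of their Proposition 5.3. Their coding takes place on a subset of a suitable model, with additional unary predicates. Lemma 3 has to work in the given countable structure, on its entire domain, with $f$ alone.

Otto (1995) proved that the number of set quantifiers gives a strict hierarchy in monadic ESO. Theorem 3 requires something different: the equilibrium models of a normal program must be indistinguishable from a larger definable class by all sentences with few colours. The edge exchange in Lemma 5 comes from Fagin, Stockmeyer and Vardi (1995). The movable twist is in the spirit of Cai, Fürer and Immerman (1992). Filling a predicate once a goal is reached is the saturation technique of Eiter and Gottlob (1995).

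## 9. Conclusions

Once queries may contain one new unary function symbol, GPV's definability hypothesis cannot be weakened for any coherent sentence. Without function symbols it can be dropped entirely in the closed world. In the open world it can be weakened only when all new symbols are constants or predicates of arity at most one, and there normal programs realise every possible threshold.

The classification concerns the interpolants of Definition 1. For the weaker $(\mathrel{|\!\sim},\mathrel{|\!\sim})$ form we have given a counterexample but no characterisation. Also, the arities of our programs grow with $k$. We leave open whether programs of bounded arity realise infinitely many values of $\kappa$.

## References

Amir, E. (2002). Interpolation theorems for nonmonotonic reasoning systems. arXiv:cs/0207064.

Baldwin, J. T., & Shelah, S. (1985). Second-order quantifiers and the complexity of theories. *Notre Dame Journal of Formal Logic*, 26, 229–303.

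Braunfeld, S., & Laskowski, M. C. (2022). Worst case expansions of complete theories. *Model Theory*, 1. arXiv:2107.10920.

Cai, J., Fürer, M., & Immerman, N. (1992). An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12, 389–410.

Craig, W. (1957). Three uses of the Herbrand–Gentzen theorem in relating model theory and proof theory. *Journal of Symbolic Logic*, 22, 269–285.

Ebbinghaus, H.-D., & Flum, J. (1999). *Finite Model Theory* (2nd edition). Springer.

Eiter, T., & Gottlob, G. (1995). On the computational cost of disjunctive logic programming: Propositional case. *Annals of Mathematics and Artificial Intelligence*, 15, 289–323.

Fagin, R., Stockmeyer, L., & Vardi, M. (1995). On monadic NP vs. monadic co-NP. *Information and Computation*, 120, 78–92.

Ferraris, P., Lee, J., & Lifschitz, V. (2007). A new perspective on stable models. In *Proc. IJCAI 2007*.

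Gabbay, D., Pearce, D., & Valverde, A. (2011). Interpolable formulas in equilibrium logic and answer set programming. *Journal of Artificial Intelligence Research*, 42, 917–943. arXiv:1401.3897.

Gabbay, D., & Schlechta, K. (2010). Conditionals and modularity in general logics. arXiv:1005.5242.

Gurevich, Y., & Shelah, S. (2003). Spectra of monadic second-order formulas with one unary function. In *Proc. LICS 2003*.

Hanf, W. (1965). Model-theoretic methods in the study of elementary logic. In *The Theory of Models*, 132–145. North-Holland.

Heuer, J., & Wernhard, C. (2024). Synthesizing strongly equivalent logic programs: Beth definability for answer set programs via Craig interpolation in first-order logic. arXiv:2402.07696.

Jung, J. C., Koopmann, P., & Knorr, M. (2025). Interpolation in knowledge representation. arXiv:2512.08833.

Lutz, C., & Wolter, F. (2010). Deciding inseparability and conservative extensions in the description logic EL. *Journal of Symbolic Computation*, 45, 194–228.

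Otto, M. (1995). A note on the number of monadic quantifiers in monadic $\Sigma^1_1$. *Information Processing Letters*, 53, 337–339.

Wernhard, C. (2026). Interpolation in the logic of here and there. arXiv:2612.34236.

Zhou, Y., & Zhang, Y. (2017). A progression semantics for first-order logic programs. *Artificial Intelligence*, 250.
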